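# Hilbert's Tenth Problem Meets Treewidth: Cubic Inequalities on a Path Are Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small treewidth speeds up quantifier elimination over the reals, because variables can be removed a few at a time. We show that over the integers no such method exists, even at treewidth one. It is undecidable whether a conjunction of polynomial inequalities of degree at most three has an integer solution, when each inequality involves only two consecutive variables $x_i,x_{i+1}$. Five fixed relations suffice: successor, square, cube, integer square root and integer cube root. In particular, the existential theory of the positive integers with order, successor, squaring and cubing is undecidable, although its language has neither addition nor multiplication. More generally, the existential theory of order, successor and finitely many maps $x\mapsto x^e$ with $e\ge2$ is decidable if and only if all the exponents are powers of one integer. The proof stores a solution of a Diophantine equation in the digits of one number, and checks the equation through near-coincidences of perfect powers.

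**Keywords:** Quantifier Elimination · Nonlinear Integer Arithmetic · Hilbert's Tenth Problem · Treewidth · Undecidability

## 1 Introduction

A standard way to solve a large conjunction of constraints is to remove its variables along a tree decomposition of its *primal graph*, which joins two variables when they share a constraint. Over a finite domain, constraints arranged in a tree are solved in polynomial time in this way [4].

For linear and nonlinear *real* arithmetic, Wu, Zhu, Goharshady, An, Xia and Zhan [14] organize Fourier–Motzkin elimination and cylindrical algebraic decomposition as dynamic programs over a tree decomposition. They obtain singly exponential bounds at constant treewidth, and observe that little is known about treewidth in quantifier elimination for first-order theories in general.

For *integer* arithmetic, the linear case is decidable, although it is NP-hard at small treewidth [5]. *Nonlinear integer arithmetic* (NIA) is undecidable, by the negative solution of Hilbert's tenth problem [3, 9]. A structural restriction therefore has the most to offer here, since it could turn an unsolvable problem into a solvable one. The first case to settle is the following. **Is NIA decidable when the primal graph is a tree, at least for constraints of low degree?**

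There are reasons to hope so. The usual encodings are built from $x+y=z$ and $xy=z$, and each of these puts a triangle in the primal graph. On a path, one cannot add two variables, take the remainder of one modulo another, or write down a pairing function. An elimination procedure only ever has to describe a set of values of a single variable.

**Contributions.** We answer the question negatively. Two integers $p,q\ge2$ are *multiplicatively independent* if they are not powers of the same integer.

- For multiplicatively independent $p,q$, we represent every recursively enumerable set by a path of constraints. Each constraint is one of
$$y=x+1,\qquad y=x^e,\qquad x^e\le y<(x+1)^e\qquad(e\in\{p,q\}),$$
read in either direction (Thm. 1). The input $n$ enters as two runs of $n$ successor steps.
- Taking $p=2$ and $q=3$, we show that NIA is undecidable at treewidth one and degree three. This holds even on one fixed path, and on every graph that contains it (Cor. 1). If integer roots are allowed as function symbols, one variable is enough (Cor. 2).
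- We determine which exponents cause undecidability. The existential theory of order, successor and finitely many power maps is decidable exactly when all exponents are powers of one integer (Thm. 2).

Treewidth one is optimal, since at treewidth zero all constraints are univariate. Degree one is decidable on every graph. We leave general quadratic constraints on trees open.

The closest earlier work is that of Matiyasevich and Robinson [10]. They represent every recursively enumerable set in the form $\exists b\,\exists c\,\bigwedge_i\exists d\,[P_i<D_id<Q_i]$, where $P_i,D_i,Q_i$ are polynomials in $b$, $c$ and the input. In our terms this gives undecidability at treewidth two, with polynomials of large degree. We take from them the idea of placing unknowns at well-separated digit positions, so that their products land at predictable places. Their formulas consult the code and its base together, which a path cannot do. Reductions in the number of unknowns, from nine [8] to eight [13] and recently to four (a result of Sun and Xie quoted in [15]), concern a single equation, whose primal graph is a clique.

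We also use the principle behind Runge's method [11]: expand an algebraic function at infinity, and conclude that an integer of absolute value below one is zero. Polynomial families of nearly equal squares and cubes are classical [2]. The new ingredients here are a way to read quadratic equations off pure powers, and a way to arrange any polynomial equation so that only exponents $p^iq^j$ are needed.

Undecidability caused by two independent bases is familiar for expansions of Presburger arithmetic [6]. Nonlinear expansions with few variables are studied in [1], and univariate arithmetic terms in [7]. All of these settings have addition.

**Outline.** Sect. 2 fixes notation and gives a running example. Sect. 3 contains the reduction and its consequences. Sect. 4 locates the boundary of decidability for power maps, and Sect. 5 concludes.

## 2 Preliminaries

We write $\mathbb N=\{0,1,2,\dots\}$. Until Sect. 4, we fix multiplicatively independent integers $p,q\ge2$ and put
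$$\Gamma=\{p^iq^j: i,j\in\mathbb Z\}\subset\mathbb Z[1/pq].$$
Since $\log p/\log q$ is irrational, the multiplicative group $\Gamma$ is dense in the positive reals.

### 2.1 NIA and Treewidth

**Formulas and primal graphs.** An NIA formula has the form
$$\Phi=\exists x_1\dots\exists x_m.\ \bigwedge_i\varphi_i,$$
where the variables range over $\mathbb Z$ and each $\varphi_i$ is a polynomial equation or inequality with integer coefficients. An equation may be replaced by two inequalities. The *degree* of $\Phi$ is the largest total degree of these polynomials.

As in [14], the primal graph has the quantified variables as vertices, and two of them are adjacent when they occur in the same $\varphi_i$. We need only that a graph has treewidth zero when it has no edges, and treewidth at most one when it is a forest.

**Diophantine sets.** The only substantial result that we use without proof is the following.

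**DPRM Theorem** ([3, 9]). *For every recursively enumerable $S\subseteq\mathbb N$ there is a polynomial $P\in\mathbb Z[U_0,\dots,U_m]$ such that, for all $n\in\mathbb N$, we have $n\in S$ if and only if $P(n,U_1,\dots,U_m)$ has a zero in $\mathbb Z^m$.*

### 2.2 Chains and Offsets

**Chains.** A *link* is one of the following relations between positive integers $x$ and $y$, or the converse of one of them:
$$\mathsf{Succ}:\ y=x+1,\qquad \mathsf{Pow}_e:\ y=x^e,\qquad \mathsf{Cell}_e:\ x^e\le y<(x+1)^e\qquad(e\in\{p,q\}).$$
A *chain* is a word $\Lambda_1\cdots\Lambda_k$ of links. It denotes their composition as relations, from left to right. It is *satisfiable* if this relation is nonempty, that is, if
$$\exists x_0\dots\exists x_k.\ \bigwedge_{i=0}^k x_i\ge1\ \wedge\ \bigwedge_{i=1}^k\Lambda_i(x_{i-1},x_i).$$
This NIA formula has degree at most $\max(p,q)$, and its primal graph is a path.

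For $s,s',\sigma\in\Gamma$, define a relation on positive integers by
$$\mathsf{Close}^{\sigma}_{s,s'}(y,y')\iff \Big|\lfloor y^{\sigma/s}\rfloor-\lfloor y'^{\,\sigma/s'}\rfloor\Big|\le1 .$$

**Lemma 1.** *The relation $\mathsf{Close}^{\sigma}_{s,s'}$ is denoted by a chain.*

*Proof.* The converse of $\mathsf{Cell}_e$ is the function $y\mapsto\lfloor y^{1/e}\rfloor$, and $\lfloor\lfloor z\rfloor^{1/e}\rfloor=\lfloor z^{1/e}\rfloor$ for real $z\ge1$. Taking powers first and roots afterwards, we obtain a chain for $y\mapsto\lfloor y^\gamma\rfloor$, for every $\gamma\in\Gamma$.

The chain $\mathsf{Cell}_p\,\mathsf{Succ}\,\mathsf{Cell}_p^{-1}$ relates $x$ to exactly $x$ and $x+1$. Followed by its converse, it denotes $|x-x'|\le1$. Put this between the chain for $\gamma=\sigma/s$ and the converse of the chain for $\gamma=\sigma/s'$. ∎

**Levels and offsets.** The main variables of our chains will be close to powers of one large number $b$. We assign to each such variable $y$ a *level* $s\in\Gamma$, and define its *offset* $\ell(y)\in\mathbb R$ by
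$$y=b^s\exp\big(s\,\ell(y)\big).$$
The relation $\mathsf{Close}$ does not mention $b$, yet it passes the offset from one level to another.

**Lemma 2.** *Fix $s,s',\sigma\in\Gamma$, and let $y,y'$ have levels $s,s'$.*

*(a) If $b$ is large enough, $|\ell(y)|\le1$ and $\mathsf{Close}^\sigma_{s,s'}(y,y')$ holds, then $\ell(y')-\ell(y)=O(b^{-\sigma})$. The threshold for $b$ and the implied constant depend only on $\sigma$.*

*(b) Suppose that $\ell(y)\to0$ and $\ell(y')-\ell(y)=o(b^{-\sigma})$ along a sequence with $b\to\infty$. Then $\mathsf{Close}^\sigma_{s,s'}(y,y')$ eventually holds.*

*Proof.* We have
$$y'^{\,\sigma/s'}-y^{\sigma/s}=b^\sigma\exp(\sigma\ell(y))\,\big(\exp(\sigma\ell(y')-\sigma\ell(y))-1\big).$$
The relation $\mathsf{Close}$ implies that the left side is below $2$ in absolute value. It holds whenever the left side is at most $1$ in absolute value. ∎

**Example 1 (Running Example).** Fix multiples $u,v,z$ of $4$, and let $y=a^6+ua^2+va+z$ for a large integer $a$. The binomial series gives
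$$y^{3/2}=\underbrace{a^9+\tfrac32a^3(ua^2+va+z)+\tfrac38(u^2a+2uv)}_{\text{an integer}}+\frac{3(v^2+2uz)}{8a}+O(a^{-2}).$$
So $y^{3/2}$ lies within $O(a^{-2})$ of an integer exactly when $v^2+2uz=0$. For $a=100$, the distance is about $0.005$ at $(u,v,z)=(4,8,-8)$, and about $0.118$ at $(4,8,-4)$.

A condition on the single number $y$ thus imposes a quadratic equation on three of its digits. These digits lie $4$, $5$ and $6$ places below the leading one, and the equation reflects the coincidence $5+5=4+6$.

## 3 Encoding Diophantine Equations on a Path

In Example 1, the equation is dictated by the positions of the digits. Sect. 3.1 shows that suitable positions dictate any equation we wish. Sect. 3.2 builds a chain that writes digits at those positions and checks the resulting equations. Sect. 3.3 draws the consequences for NIA.

### 3.1 From Polynomials to Layouts

A chain will be able to prescribe a digit, or force it to be an integer, only at a position in $\Gamma$. The following definition records this restriction.

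**Definition 1 (Layout).** A *layout* consists of:

- a finite set $I$ of *slots*, with distinct *positions* $\pi_i\in\mathbb Z[1/pq]\cap(0.95,1.05)$;
- a list of slots called *ports* and a disjoint set of slots called *units*, all with positions in $\Gamma$;
- a finite set of *tests*, each of which is a number of the form $\pi_i+\pi_j$.

A test $\tau$ *selects* the pairs $(i,j)$ with $\pi_i+\pi_j=\tau$. An assignment $r\in\mathbb R^I$ is *valid* if $r_i=1$ for every unit $i$, and
$$\sum_{\pi_i+\pi_j=\tau}r_ir_j=0\qquad\text{for every test }\tau,\tag{1}$$
where the sum is over ordered pairs.

The layout *represents* a polynomial $R$ if the port values of every valid assignment form a zero of $R$, and every rational zero of $R$ extends to a valid rational assignment.

**Proposition 1.** *Every polynomial $R\in\mathbb Z[X_1,\dots,X_h]$ is represented by a layout.*

*Proof.* In Steps 2 and 3, positions and tests are linear forms in indeterminates. Step 4 replaces them by numbers.

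**Step 1: quadratic equations.** Introduce a variable $E$, intended to equal $1$, and a variable $E'$ with the equation $EE+EE'=0$. Evaluate $R$ from $X_1,\dots,X_h,E,E'$ by additions and multiplications, using a new variable for each intermediate value. Write $Z=X+Y$ as $XE+YE+ZE'=0$, and $Z=XY$ as $XY+ZE'=0$. For the final value $Z$, add the equation $ZE=0$.

Every equation now says that a sum of products of two variables is zero. The real solutions with $E=1$ correspond to the real zeros of $R$, and rational zeros give rational solutions.

**Step 2: variables and equations in isolation.** Fix $\lambda\in\Gamma\cap(1,1.01)$ and create the following slots.

- For each variable $X$, take a new indeterminate $\xi_X$ and create a *variable slot* at $\xi_X$. The slots of $X_1,\dots,X_h$ are the ports, and the slot of $E$ is a unit.
- For each equation with $k$ products, take new indeterminates $\xi,\xi',\xi_1,\dots,\xi_k$. For the two factors of the $l$-th product, create *occurrence slots* at $\xi_l$ and $\xi+\xi'-\xi_l$. Add the test $\xi+\xi'$.
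- For each indeterminate $\zeta$ introduced so far, create four units at $\lambda^j\zeta$ for $j\in\{\pm1,\pm2\}$. Call these units *rulers*.

All positions are distinct. A pair selected by $\xi+\xi'$ contains a slot whose position involves $\xi$. If that position is $\xi+\xi'-\xi_l$, its partner is at $\xi_l$. If it is $\lambda^j\xi$, its partner would be at $(1-\lambda^j)\xi+\xi'$, which is not a position. So the test imposes exactly the intended equation on the occurrence slots.

Let $G$ be the additive group generated by the differences of ruler positions. Write $\lambda=\mu/\nu$ in lowest terms, and choose integers $\alpha,\beta$ with $\alpha\mu+\beta\nu^2=1$. Then
$$(\lambda-1)\zeta=\alpha\nu\,(\lambda^2\zeta-\lambda\zeta)+\beta\mu^2\,(\lambda^{-1}\zeta-\lambda^{-2}\zeta)\in G .$$
Hence every indeterminate is congruent modulo $G$ to a ruler position. It follows that the positions of all variable slots and occurrence slots are congruent to one another modulo $G$.

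**Step 3: wires.** We connect each occurrence slot $Y$ to the slot $X$ of its variable, treating the occurrences one after another. By Step 2,
$$\pi_Y-\pi_X=\sum_{j=1}^J(\pi_{C_j}-\pi_{D_j})$$
for some $J\ge1$ and rulers $C_j\ne D_j$. Let $\phi_j$ be $\pi_X$ plus the first $j$ summands, so that $\phi_0=\pi_X$ and $\phi_J=\pi_Y$.

Call the value of a form at $(1,\dots,1)$ its *size*. Both $\pi_X$ and $\pi_Y$ have size $1$. The sizes of the summands therefore add up to $0$, and each is at most $\lambda^2-\lambda^{-2}<0.04$ in absolute value. Order the summands by taking one of nonpositive size whenever the current $\phi_j$ has size at least $1$, and one of positive size otherwise. Such a summand always exists among those remaining, and every $\phi_j$ then has size in $(0.96,1.04)$.

Take new indeterminates $\eta_0,\dots,\eta_J$, and create units $H_j$ at $\eta_j$ for $0\le j\le J$. For $1\le j\le J$, create slots
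$$A_j\ \text{ at }\ \phi_{j-1}+\eta_j-\eta_0,\qquad B_j\ \text{ at }\ \phi_j+\eta_j-\eta_0 .$$
Positions remain distinct, because $\phi_{j-1}\ne\phi_j$. Add the following tests.

| Test | Selected pairs | Equation when units equal 1 |
|---|---|---|
| $\phi_0+\eta_1$ | $\{X,H_1\},\ \{A_1,H_0\}$ | $r_X+r_{A_1}=0$ |
| $\phi_{j-1}+\pi_{C_j}+\eta_j-\eta_0$, for $1\le j\le J$ | $\{A_j,C_j\},\ \{B_j,D_j\}$ | $r_{A_j}+r_{B_j}=0$ |
| $\phi_j+\eta_j+\eta_{j+1}-\eta_0$, for $1\le j<J$ | $\{B_j,H_{j+1}\},\ \{A_{j+1},H_j\}$ | $r_{B_j}+r_{A_{j+1}}=0$ |
| $\phi_J+\eta_J$ | $\{Y,H_J\},\ \{B_J,H_0\}$ | $r_Y+r_{B_J}=0$ |

To verify the middle column, look only at the new indeterminates. The contribution of a slot is $0$ if it is old, $\eta_j$ if it is $H_j$, and $\eta_j-\eta_0$ if it is $A_j$ or $B_j$. For $j\ge1$ we conclude:

- a pair contributing $\eta_j$ contains $H_j$ or $H_0$;
- a pair contributing $\eta_j-\eta_0$ contains $A_j$ or $B_j$;
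- a pair contributing $\eta_j+\eta_{j+1}-\eta_0$ contains $H_j$ or $H_{j+1}$.

For a given test, each slot has at most one partner. So the table lists all selected pairs. A pair contributing $0$ consists of two old slots, so the earlier tests select no new pairs.

The equations in the table say exactly that $r_{A_j}=-r_X$, $r_{B_j}=r_X$ and $r_Y=-r_X$. Once all wires are present, every occurrence slot holds the negative of its variable. The two signs cancel in each product. Hence the valid assignments correspond to the solutions of Step 1 with $E=1$, and rational solutions give rational assignments.

**Step 4: numerical positions.** Consider the nonzero forms among all $\pi_i-\pi_j$ and $\pi_i+\pi_j-\tau$. They vanish on finitely many hyperplanes. Since $\Gamma$ is dense, we can give the indeterminates values in $\Gamma$ that avoid these hyperplanes and are as close to $1$ as we like.

All positions have size in $(0.96,1.04)$, so their values can be kept in $(0.95,1.05)$. These values are distinct and lie in $\mathbb Z[1/pq]$, and each test selects the same pairs as before. The position of a port or unit is a power of $\lambda$ times one indeterminate, so its value lies in $\Gamma$. ∎

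### 3.2 From Layouts to Chains

Let $S\subseteq\mathbb N$ be recursively enumerable, and let $P$ be given by the DPRM theorem. Take a layout that represents
$$R(X_0,\dots,X_m,K_0,\dots,K_m)=P(K_0X_0,\dots,K_mX_m).$$
The ports $K_j$ will correct a scaling factor. Number the slots $1,\dots,k$ by increasing position. The chain is built in three steps.

**Step 1: Parameters.** Choose a positive integer $F$ such that every $c_i=F\pi_i$ is an integer. We distinguish three kinds of slots.

- The units and the ports $K_j$ are *fixed*. A unit $i$ has the prescribed digit $d_i=c_i$, and the port $i=K_j$ has $d_i=c_i\,c_{X_j}$.
- The port $X_0$ is the *input* slot.
- All remaining slots, including the ports $X_1,\dots,X_m$, are *open*.

Choose $0<\varepsilon<0.01$ such that distinct numbers of the form $\pi_i+\pi_j$ differ by more than $6\varepsilon$. Distinct positions then also differ by more than $6\varepsilon$.

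Put $s_0=1$, and put $s_i=\pi_i$ for ports and units. By density, choose the following elements of $\Gamma$:
$$\begin{aligned}
&s_i\in(\pi_i,\pi_i+\varepsilon)&&\text{for each slot that is neither a port nor a unit},\\
&\sigma_i\in(\pi_i-\varepsilon,\pi_i)&&\text{for each open slot},\\
&t_\tau<t'_\tau\ \text{ in }(\tau-4\varepsilon,\tau-3\varepsilon)&&\text{for each test }\tau,\\
&\sigma_\tau\in(\tau+3\varepsilon,\tau+4\varepsilon)&&\text{for each test }\tau,\\
&\kappa\in(1.4,1.6).
\end{aligned}$$
Note that $1.9<\tau<2.1$ for every test.

Let $L\ge1/\varepsilon$ be a power of $pq$ such that all the numbers $L\pi_i$, $Ls_i$, $Lt_\tau$ and $Lt'_\tau$ are integers. Finally, let $C$ be a large positive integer, to be fixed in Lem. 3.

**Step 2: Writing (Lines 1–3 of Alg. 1).** The chain guesses a large base $b=a^L$. It then visits the levels $s_1,\dots,s_k$ and adds one digit at each. The offset accumulates all the digits.

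**Step 3: Checking (Lines 4–5).** For each test $\tau$, the chain demands two integers, at levels slightly below $\tau$, whose offsets agree to a precision slightly beyond $b^{-\tau}$. This is the near-coincidence of Example 1.

> **Algorithm 1: The chain for the input $n$**
>
> 1. $a=x+n+C$ and $z_0=b=a^L$.
>
> For $i=1,\dots,k$:
>
> 2. $\mathsf{Close}^{\kappa}_{s_{i-1},s_i}(z_{i-1},y_i)$.
> 3. $z_i=y_i+d_i$ if $i$ is fixed; $z_i=y_i+n$ if $i$ is the input slot; $\mathsf{Close}^{\sigma_i}_{s_i,s_i}(y_i,z_i)$ if $i$ is open.
>
> For each test $\tau$, in any order:
>
> 4. $\mathsf{Close}^{\kappa}_{s,t_\tau}(v,g_\tau)$, where $v$ is the last variable so far and $s$ is its level.
> 5. $\mathsf{Close}^{\sigma_\tau}_{t_\tau,t'_\tau}(g_\tau,g'_\tau)$.

The variables $y_i$ and $z_i$ have level $s_i$, while $g_\tau$ and $g'_\tau$ have levels $t_\tau$ and $t'_\tau$. Each condition relates the previous variable to a new one. By Lem. 1, the whole system is therefore a chain of the form
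$$\mathsf{Succ}^n\,V\,\mathsf{Succ}^n\,W,$$
where $V$ and $W$ do not depend on $n$.

**Lemma 3 (Soundness).** *There is a choice of $C$ such that, for every $n\in\mathbb N$, satisfiability of the chain implies $n\in S$.*

*Proof.* Take a solution. All implied constants in this proof depend only on the layout and on the parameters other than $C$. In particular, they are independent of $n$ and of the solution. We assume finitely many times that $b$ exceeds such a constant. Since $b>C$, one choice of $C$ meets all these assumptions. Note also that $n<a\le b^{\varepsilon}$.

*Reading the digits.* Put
$$u_i=z_i-y_i\in\mathbb Z,\qquad \rho_i=\frac{u_i}{s_i}\,b^{-s_i},\qquad w_i=\rho_1+\dots+\rho_i,\qquad w=w_k .$$
We show by induction that
$$\rho_i=O(b^{-\pi_i+\varepsilon})\qquad\text{and}\qquad \ell(z_i)=w_i+O(b^{-\kappa}).\tag{2}$$
At the start, $\ell(z_0)=0=w_0$. For $i\ge1$, the induction hypothesis, Line 2 and Lem. 2(a) give
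$$\ell(y_i)=w_{i-1}+O(b^{-\kappa})=O(b^{-0.9}).$$
By the definition of offsets,
$$\exp\big(s_i\ell(z_i)-s_i\ell(y_i)\big)=\frac{z_i}{y_i}=1+s_i\rho_i\exp(-s_i\ell(y_i)).\tag{3}$$
If $i$ is fixed or is the input slot, then $s_i=\pi_i$ and $u_i=O(b^\varepsilon)$. If $i$ is open, Line 3 and Lem. 2(a) show that the left side of (3) is $1+O(b^{-\sigma_i})$, so $\rho_i=O(b^{-\sigma_i})$. In both cases the first part of (2) follows.

Taking logarithms in (3) now gives $\ell(z_i)=\ell(y_i)+\rho_i+O(b^{-1.8})$. This proves the second part.

*Reading the tests.* We have $w=O(b^{-0.9})$ and $\sigma_\tau>\kappa$. Applying Lem. 2(a) along Lines 4–5 shows that every $g_\tau$ and $g'_\tau$ has offset $w+O(b^{-\kappa})$.

Fix a test $\tau$, and drop the subscript $\tau$ from $g,g',t,t',\sigma$. Expanding the exponential gives
$$\frac{g\,b^{-t}-1}{t}=\ell(g)+\frac t2\,\ell(g)^2+O(b^{-2.7})=\ell(g)+\frac t2\,w^2+O(b^{-2.3}).$$
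The same holds for $g'$ and $t'$. Line 5 gives $\ell(g')-\ell(g)=O(b^{-\sigma})$, and $\sigma<2.3$. Subtracting the two expansions, we obtain
$$\Delta:=\frac{2}{t'-t}\left(\frac{g'b^{-t'}-1}{t'}-\frac{g\,b^{-t}-1}{t}\right)=w^2+O(b^{-\sigma}).\tag{4}$$

Split $w^2=\sum_{i,j}\rho_i\rho_j$ as
$$w^2=Q_<+Q_=+Q_>,\tag{5}$$
according to whether $\pi_i+\pi_j$ is less than, equal to, or greater than $\tau$. By (2) and the choice of $\varepsilon$,
$$Q_==O(b^{-\tau+2\varepsilon}),\qquad Q_>=O(b^{-\tau-4\varepsilon})=O(b^{-\sigma}).$$
Hence (4) becomes
$$\Delta-Q_<=Q_=+O(b^{-\sigma}).\tag{6}$$

We now use integrality twice. For a pair in $Q_<$ we have $s_i+s_j<\tau-4\varepsilon<t'$. So $b^{t'-s_i-s_j}$ is a positive integer power of $a$, and the same is true of $b^{t'-t}$ and $b^{t'}$. The remaining coefficients in $\Delta$ and $Q_<$ are integers times fixed rational numbers. Thus there is a constant positive integer $M$ with
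$$Mb^{t'}(\Delta-Q_<)\in\mathbb Z .$$
By (6) and $t'<\tau-3\varepsilon$, this integer is $O(b^{-\varepsilon})$. It is therefore zero, and (6) gives $Q_==O(b^{-\sigma})$.

Next let $s^*$ be the largest value of $s_i+s_j$ over the pairs in $Q_=$, so that $s^*<\tau+2\varepsilon$. There is a constant positive integer $M'$ with $M'b^{s^*}Q_=\in\mathbb Z$. Since $\sigma>\tau+3\varepsilon$, this integer is also $O(b^{-\varepsilon})$. Therefore $Q_==0$.

*Recovering a zero of $P$.* Put $r_i=\rho_ib^{\pi_i}/F$. Then $Q_=$ equals $F^2b^{-\tau}$ times the left side of (1), so $r$ passes every test.

For a port or unit we have $s_i=\pi_i$, and hence $r_i=u_i/c_i$. By Line 3, the units have value $1$ and $r_{K_j}=c_{X_j}$. So $r$ is valid, and $r_{K_j}r_{X_j}=u_{X_j}$ is an integer, equal to $n$ when $j=0$. Since the layout represents $R$, we get $P(n,u_{X_1},\dots,u_{X_m})=0$. ∎

**Lemma 4 (Completeness).** *For any $C$ and any $n\in S$, the chain is satisfiable.*

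*Proof.* Take an integer zero $(U_0,\dots,U_m)$ of $P$ with $U_0=n$. The values $r_{X_j}=U_j/c_{X_j}$ and $r_{K_j}=c_{X_j}$ form a rational zero of $R$. Extend them to a valid rational assignment $r$.

We let $a\to\infty$, and implied constants may now depend on $r$. Put
$$b=a^L,\qquad \rho_i=Fr_ib^{-\pi_i},\qquad w_i=\rho_1+\dots+\rho_i,\qquad w=w_k .$$
All of the $\rho_i$ and $w_i$ are $O(b^{-0.95})$. For each test $\tau$, split $w^2$ as in (5). Validity of $r$ gives $Q_==0$, and the choice of $\varepsilon$ gives $Q_>=O(b^{-\tau-6\varepsilon})$. Define
$$y_i=b^{s_i}(1+s_iw_{i-1}),\qquad z_i=b^{s_i}(1+s_iw_i),\qquad g_\tau=b^{t_\tau}\Big(1+t_\tau w+\frac{t_\tau^2}{2}Q_<\Big),$$
and define $g'_\tau$ like $g_\tau$, with $t'_\tau$ in place of $t_\tau$.

*Integrality.* We have $s_i>\pi_j$ for $j<i$. Also, $t_\tau$ exceeds every position and every sum $\pi_i+\pi_j$ that occurs in $Q_<$. Thus $y_i$, $g_\tau$ and $g'_\tau$ are polynomials in $a$ with rational coefficients and no constant term. The same holds for
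$$z_i-y_i=s_iFr_i\,b^{s_i-\pi_i}$$
when $s_i>\pi_i$. For a port or unit, this difference equals $c_ir_i$. That is $d_i$ for a fixed slot, $n$ for the input slot, and the integer $U_j$ for the port $X_j$.

Restrict $a$ to the multiples of a common denominator of all these coefficients. Then all the variables are integers. For large $a$ they are positive, and so is $x=a-n-C$. Line 1 and the equations in Line 3 hold.

*Closeness.* Taking logarithms gives
$$\ell(y_i)=w_{i-1}+O(b^{-1.9}),\qquad \ell(z_i)=w_i+O(b^{-1.9}).\tag{7}$$
Since $Q_<=w^2+O(b^{-\tau-6\varepsilon})$ and $w^3=O(b^{-2.85})$, the bracket defining $g_\tau$ equals $\exp(t_\tau w)+O(b^{-\tau-6\varepsilon})$. The same argument applies to $g'_\tau$, so
$$\ell(g_\tau)=w+O(b^{-\tau-6\varepsilon}),\qquad \ell(g'_\tau)=w+O(b^{-\tau-6\varepsilon}).\tag{8}$$
By (7) and (8), the two offsets being compared differ by

- $O(b^{-1.9})=o(b^{-\kappa})$ in Lines 2 and 4;
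- $O(b^{-\pi_i})=o(b^{-\sigma_i})$ in Line 3, for an open slot;
- $O(b^{-\tau-6\varepsilon})=o(b^{-\sigma_\tau})$ in Line 5.

By Lem. 2(b), all these conditions hold for large $a$. ∎

Lemmas 3 and 4 together prove the main result.

**Theorem 1 (Universality of Chains).** *Let $p,q\ge2$ be multiplicatively independent. For every recursively enumerable set $S\subseteq\mathbb N$ there are chains $V$ and $W$ with exponents $p,q$ such that, for all $n\in\mathbb N$,*
$$n\in S\iff \mathsf{Succ}^n\,V\,\mathsf{Succ}^n\,W\ \text{ is satisfiable}.$$
*In particular, satisfiability of chains is undecidable.*

### 3.3 Extending to Fixed Graphs and to One Variable

**Fixed primal graphs.** The length of the chain in Thm. 1 grows with $n$. It becomes constant if $n$ may appear as a coefficient.

**Corollary 1.** *(a) Truth of NIA sentences is undecidable when the primal graph is a path, the degree is at most three, and all coefficients have absolute value at most three.*

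*(b) There is a constant $k_0$ with the following property. For every graph that contains a path on $k_0$ vertices as a subgraph, truth of NIA sentences of degree at most three with exactly that primal graph is undecidable.*

*Proof.* Part (a) is Thm. 1 for $p=2$, $q=3$ and a nonrecursive set $S$.

For (b), fix such an $S$ and replace each of the two runs $\mathsf{Succ}^n$ by the single constraint $y=x+n$. The number $k_0$ of variables no longer depends on $n$. Place these variables along the given path. For every other edge $\{x,y\}$ of the graph, add the true constraint $x^2+y^2\ge0$. ∎

**One variable.** The solutions built in Lem. 4 can be recovered from a single integer by taking powers and integer roots.

**Corollary 2.** *Let $p,q\ge2$ be multiplicatively independent. Consider terms built from $1$ and a single variable by the unary functions $x+1$, $x^p$, $x^q$, $\lfloor x^{1/p}\rfloor$ and $\lfloor x^{1/q}\rfloor$. It is undecidable whether a Boolean combination of comparisons between such terms has a solution in the positive integers.*

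*Proof.* Replace Line 1 by $a>n+C$, and write $a^L$ for $z_0$. The conditions of Alg. 1 then form a quantifier-free formula $\psi_n$ over these functions, in the variables $a,y_i,z_i,g_\tau,g'_\tau$.

Take the solutions from Lem. 4, and give $a$ the level $1/L$, so that its offset is $0$. Fix $t\in\Gamma$ with $t>3$, and let $h=\lfloor b^t\exp(tw)\rfloor$ have level $t$. Then $\ell(h)=w+O(b^{-3})$.

Suppose that variables $v,v'$ have levels $s,s'$, and that their offsets tend to $0$ and differ by $o(b^{-s})$. Then $v-v'^{\,s/s'}\to0$, so eventually
$$v\in\big\{\lfloor v'^{\,s/s'}\rfloor,\ \lfloor v'^{\,s/s'}\rfloor+1\big\}.$$
By (7), (8) and $s_i<\pi_{i+1}$, this applies with $v'=h$ when $v$ is one of $a,z_1,\dots,z_k,g_\tau,g'_\tau$. It applies with $v'=z_{i-1}$ when $v=y_i$. So every variable equals one of finitely many fixed terms in $h$.

Substitute these terms into $\psi_n$ in all possible ways, and take the disjunction. The resulting formula in $h$ is satisfiable when $n\in S$. Conversely, any solution of it yields a solution of the chain, and then $n\in S$ by Lem. 3. ∎

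## 4 Decidability Analysis

Multiplicative independence entered Sect. 3 only through the density of $\Gamma$. We now show that it is necessary. For a finite nonempty set $\mathcal E$ of integers $e\ge2$, let
$$\mathfrak N_{\mathcal E}=\big(\mathbb Z_{>0};\ 1,\ <,\ x\mapsto x+1,\ (x\mapsto x^e)_{e\in\mathcal E}\big).$$

**Analysis for one exponent.** Theories of order with a single unary function were studied by Semenov [12]. We claim no novelty for the next statement, and include a direct proof for completeness.

**Proposition 2.** *For every $e\ge2$, the existential theory of $\mathfrak N_{\{e\}}$ is decidable.*

*Proof.* Name all subterms by new variables, rewrite negated comparisons using $<$ and $=$, and pass to disjunctive normal form. It then suffices to decide conjunctions in $k$ variables whose atoms have the forms
$$x=1,\qquad x=y,\qquad x<y,\qquad y=x+1,\qquad y=x^e .$$

Put $f(v)=(v+2k)^e$ and $v_0=0$. Let $v_1<\dots<v_h$ be the distinct values in a solution. We show that the solution can be chosen with $v_i\le f(v_{i-1})$ for all $i$. All values are then at most the $k$-th iterate of $f$ at $0$, and a finite search decides the conjunction.

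Suppose that $j$ is the first index with $v_j>f(v_{j-1})$. Then $v_j>2k$, and no successor or power atom connects a value below $v_j$ to a value at least $v_j$. We keep $v_1,\dots,v_{j-1}$ and replace the remaining values.

Split the indices $j,\dots,h$ into maximal *runs* of consecutive integer values. Call $i\ge j$ a *power index* if $v_i=v_l^e$ for some $l$, which we call its *root*. Then $l\ge j$.

The values $v_j,\dots,v_h$ exceed $2k$. So their $e$-th powers differ from one another by more than $k$, and $v_l^e-v_l>k$. Each run therefore contains at most one power index, whose root lies in an earlier run. In particular, the first run contains none.

Assign new values $v'_i$ run by run, keeping each run consecutive:

- the first run starts at $v_{j-1}+k+1$;
- a later run without a power index starts immediately after the previous run;
- a run with a power index $i$, of root $l$, is placed so that $v'_i=(v'_l)^e$.

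We check inductively that the third rule preserves the order. Let $m$ be the preceding power index, or $m=j$ if there is none. The new values from index $m$ to the end of the previous run are consecutive, so it suffices to show that $v'_i-v'_m\ge k$. If $m$ is a power index with root $l'$, then $l'<l$ and
$$v'_i-v'_m=(v'_l)^e-(v'_{l'})^e>v'_{l'}>k .$$
Otherwise $v'_i-v'_j\ge(v'_j)^2-v'_j>k$.

The new values satisfy every atom. By the three rules, each of them is at most $f$ of its predecessor. ∎

**Analysis for several exponents.** Combining this with Thm. 1 gives a complete classification.

**Theorem 2.** *Let $\mathcal E$ be a finite nonempty set of integers $e\ge2$. The existential theory of $\mathfrak N_{\mathcal E}$ is decidable if all members of $\mathcal E$ are powers of one integer. Otherwise it is undecidable, already for conjunctions of atoms whose primal graph is a path.*

*Proof.* If all members of $\mathcal E$ are powers of $e$, every power map of $\mathfrak N_{\mathcal E}$ is an iterate of $x\mapsto x^e$, and Prop. 2 applies.

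Every integer at least $2$ is a power of a unique positive integer that is not itself a perfect power. So in the remaining case, $\mathcal E$ contains multiplicatively independent $p$ and $q$. Each link is a conjunction of atoms of $\mathfrak N_{\mathcal E}$ in two variables. For instance, $\mathsf{Cell}_e$ is $x^e<y+1\wedge y<(x+1)^e$. Now apply Thm. 1. ∎

**Where elimination fails.** A link relates each positive integer to a finite, computable set of positive integers, in either direction. If we eliminate the variables of a chain from left to right, every intermediate formula therefore defines a decidable set of values of the next variable. The obstruction is the last step, which asks whether such a set is empty.

With one exponent, the proof of Prop. 2 bounds a smallest solution by a doubly exponential function of the length of the chain. With squares and cubes together, Thm. 1 rules out every computable bound.

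## 5 Conclusion

Bounded treewidth reduces the cost of quantifier elimination over the reals, but it does not make nonlinear integer arithmetic decidable. A path of cubic constraints can express every recursively enumerable set, using only order, successor, squaring and cubing. For languages of power maps, undecidability occurs exactly when two exponents are multiplicatively independent.

Two cases on trees are not settled here. The first is that of arbitrary quadratic constraints, where the available power maps do not generate a dense group of levels. The second is that of equations without inequalities, which includes the problem of integer points on plane curves.

## References

1. Bacik, P., Nieuwveld, J., Ouaknine, J., Vahanwala, M., Venkatesh, M., Wieser, E.R.: On variable-bounded non-linear expansions of Presburger arithmetic. arXiv:2605.16985 (2026)
2. Birch, B.J., Chowla, S., Hall, M., Schinzel, A.: On the difference $x^3-y^2$. Norske Vid. Selsk. Forh. 38, 65–69 (1965)
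3. Davis, M., Putnam, H., Robinson, J.: The decision problem for exponential Diophantine equations. Ann. of Math. 74, 425–436 (1961)
4. Freuder, E.C.: A sufficient condition for backtrack-free search. J. ACM 29, 24–32 (1982)
5. Ganian, R., Ordyniak, S.: The complexity landscape of decompositional parameters for ILP. Artif. Intell. 257, 61–71 (2018)
6. Hieronymi, P., Schulz, C.: A strong version of Cobham's theorem. In: STOC 2022
7. Istrate, G., Prunescu, M., Shunia, J.M.: Undecidability, chaos and universality in arithmetic terms. arXiv:2606.09336 (2026)
8. Jones, J.P.: Universal Diophantine equation. J. Symb. Log. 47, 549–571 (1982)
9. Matiyasevich, Yu.V.: Enumerable sets are Diophantine. Soviet Math. Dokl. 11, 354–358 (1970)
10. Matiyasevich, Yu., Robinson, J.: Two universal 3-quantifier representations of recursively enumerable sets. In: Teoriya Algorifmov i Matematicheskaya Logika, pp. 112–123 (1974). English translation: arXiv:0802.1052
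11. Runge, C.: Über ganzzahlige Lösungen von Gleichungen zwischen zwei Veränderlichen. J. Reine Angew. Math. 100, 425–435 (1887)
12. Semenov, A.L.: Logical theories of one-place functions on the set of natural numbers. Math. USSR-Izv. 22, 587–618 (1984)
13. Sun, Z.-W.: On Hilbert's tenth problem over the integers with few unknowns. arXiv:2609.01594 (2026)
14. Wu, H., Zhu, J., Goharshady, A.K., An, J., Xia, B., Zhan, N.: Quantifier elimination meets treewidth. arXiv:2601.00312 (2026)
15. Diophantine representations over global fields with three unknowns. arXiv:2612.28072 (2026)
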